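# Taking the lead: how many links does an influencer need in opinion dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An external influencer in the Friedkin–Johnsen (FJ) model gains social power by adding links of weight $\omega$ to regular agents. We ask how many links she needs to have more social power than every one of them. For strongly connected networks of $n$ agents with a common stubbornness $\theta$, we determine the worst case exactly for large $n$. Two links suffice if $\omega\ge\theta/(1-\theta)$. If $\theta/(1+\theta)\le\omega<\theta/(1-\theta)$, she may have to link to a fraction $\frac12(1+\frac1\omega-\frac1\theta)$ of the agents. If $\omega<\theta/(1+\theta)$, even linking to all of them may fail. The minimum number of links for a given network is easy to compute in the first regime, and admits no polynomial-time approximation scheme in the other two unless P = NP. Nevertheless, the greedy algorithm that only maximizes her own power is always nearly optimal under a common stubbornness. If $L$ links can make her the leader, it needs at most $(1+3\ln\frac32)L+8\approx2.22L+8$. The factor $1+3\ln\frac32$ cannot be improved for this algorithm.

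## 1 Introduction

In averaging models of opinion formation, the social power of an agent is the weight of her initial opinion in the final opinions of the group [1,2]. Wang, Xing, Yi, Cao and Johansson [3] studied an influencer who joins an FJ network and links to $K$ agents to maximize this quantity. They identified her power with an absorbing probability and proved that it is submodular. A greedy algorithm therefore obtains a fraction $1-1/e$ of the optimum [4]. Absorbing walks and submodularity were used earlier for opinion maximization in [5].

Leadership, however, is a comparison. The regular agents have social power too, and a link changes theirs as well as hers. A guarantee on the amount of her power does not say whether she comes first. We therefore ask for the least number of links that puts her ahead of everybody else.

Improving the rank of a node by adding links has been studied for betweenness centrality [6] and for influence in social networks [7]. Margins of victory are studied in election control, where the gain of one side is used to bound the loss of another [8]. We use that idea too. Leadership emergence in a coupled opinion–leadership model is analyzed in [9]. The minimum number of pinned agents that keeps every discounted hitting probability above a fixed level is considered in [10]. To our knowledge, the number of links needed to lead in social power has not been studied.

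The problem is a submodular cover problem, for which the classical guarantee is logarithmic [11]. Bounds based on curvature [12] do not give a constant here (Remark 3). Our contributions are the following, for homogeneous stubbornness unless stated otherwise.

- For each rank $r$ and all large $n$, we find the exact worst-case number of links needed to finish among the first $r$. It is bounded, linear in $n$, or infinite, with explicit thresholds (Theorem 1). The thresholds persist for heterogeneous stubbornness, with the largest stubbornness in place of $\theta$ (Proposition 1).
- The greedy algorithm of [3] overtakes, within $(1+3\ln\frac32)K+8$ steps, every agent that some set of $K$ links can overtake (Theorem 2). The bound is independent of the graph, its size, $\theta$ and $\omega$. The factor is best possible (Theorem 4).
- The threshold $\omega=\theta/(1-\theta)$ also separates polynomial-time solvability from hardness of approximation (Theorem 3).

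Section 2 formulates the problem. Section 3 treats general graphs, and Section 4 treats the two extremal families. Section 5 gives examples. The longer proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $A+j=A\cup\{j\}$ and $s_+=\max\{s,0\}$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_A$ is the indicator vector of $A$.

## 2 Preliminaries and problem formulation

### 2.1 FJ model with an influencer

The regular agents form the set $\mathcal V=[n]$, $n\ge2$. They interact through a row-stochastic matrix $W$, and agent $i$ has stubbornness $\theta_i\in(0,1)$. Agent $0$ never changes her opinion. She links to a set $S\subseteq\mathcal V$ with weight $\omega\in(0,1)$. As in [3],

$$
x_i(t+1)=\theta_ix_i(0)+(1-\theta_i)\Big[\omega_ix_0(0)+(1-\omega_i)\sum_{j\in\mathcal V}W_{ij}x_j(t)\Big],
$$

where $\omega_i=\omega$ for $i\in S$ and $\omega_i=0$ otherwise. The opinions converge. The social power $\mathrm{sp}_i(S)$ is the coefficient of $x_i(0)$ in the average of the $n+1$ final opinions. We work with

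$$
p_i(S):=(n+1)\,\mathrm{sp}_i(S),\qquad \sum_{i=0}^np_i(S)=n+1 .
$$

**Assumption 1.** The graph of $W$ is strongly connected, and $\theta_i=\theta$ for all $i\in\mathcal V$.

Assumption 1 is in force except in Proposition 1. Some auxiliary graphs will not be strongly connected, and we will perturb them. Put

$$
\rho:=\frac{\omega(1-\theta)}{\theta},\qquad q:=\frac{\rho}{1+\rho}.
$$

Thus $\rho$ compares the weights that a linked agent gives to the influencer and to her own initial opinion.

### 2.2 Problem formulation

**Definition 1.** The set $S$ *overtakes* agent $i$ if $p_0(S)>p_i(S)$. It *secures rank $r$* if it overtakes all but at most $r-1$ regular agents. It *leads* if it secures rank $1$.

**Problem.** Find $L_r(W)$, the least size of a set that secures rank $r$. We set $L_r(W)=\infty$ if there is no such set.

The *greedy algorithm* is Algorithm 1 of [3]. It starts from $S_0=\emptyset$ and obtains $S_k$ from $S_{k-1}$ by adding an agent that increases $p_0$ most, with ties broken arbitrarily. We denote the increase by $g_k$. The algorithm never looks at the power of a rival.

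## 3 Results for general graphs

### 3.1 Social power and marked walks

We use a version of the augmented Markov chain of [3] that serves all sets $S$ at once. Start one walk from each regular agent. At every visit, the walk stops with probability $\theta$. If it does not stop, the visit is *marked* with probability $\omega$, and the walk then moves according to $W$, whether or not the visit was marked.

A walk is *caught by $A$* if it has a marked visit in $A$. The *mass* of an event is its probability summed over the $n$ walks. Let $f(A)$ be the mass caught by $A$. Conditioning on the first step gives the equilibrium equations of the FJ model, so

$$
p_0(A)=1+f(A),\qquad p_i(A)=\text{mass that is not caught by $A$ and stops at $i$}.
$$

Hence adding links increases $p_0$ and cannot increase any other $p_i$. Also $f$ is submodular, as shown in [3], so $g_1\ge g_2\ge\cdots$.

**Lemma 1.** Let $A\subseteq\mathcal V$.

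1. For $j\in A$, the mass whose first marked visit in $A$ is at $j$ equals $\rho\,p_j(A)$. Hence $f(A)=\rho\sum_{j\in A}p_j(A)$. The same identities hold for a walk with any initial distribution.
2. We have $f(A)\ge q\sum_{j\in A}p_j(\emptyset)$, and $f(A+j)-f(A)\ge q\,p_j(A)>0$ for $j\notin A$.

**Proof.** Consider the visits to $j$ that are preceded by no marked visit in $A$. Each is marked with probability $(1-\theta)\omega$ and ends the walk with probability $\theta$. The ratio of these probabilities is $\rho$, which proves 1).

Let $E_A$ be the event that the walk is caught by $A$ or stops in $A$. By 1), $E_A$ has mass $f(A)+f(A)/\rho=f(A)/q$. It contains all walks that stop in $A$. Moreover, $E_{A+j}\setminus E_A$ contains all walks that are not caught by $A$ and stop at $j$. This proves 2). $\square$

**Lemma 2.** If $kq\ge1$ and $i\notin S_{k-1}$, then $S_t$ overtakes $i$ for all $k\le t\le n$.

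**Proof.** Agent $i$ is available in each of the first $k$ steps. By Lemma 1, each of these steps gains at least $q\,p_i(S_t)$. So $p_0(S_t)\ge1+kq\,p_i(S_t)>p_i(S_t)$. $\square$

### 3.2 The worst-case number of links

Let $\Lambda_r(n)$ be the maximum of $L_r(W)$ over all strongly connected networks of $n$ agents, and define

$$
\alpha_r:=\frac{1-r\rho}{(r+1)\,\omega}.
$$

**Theorem 1.** Fix $\theta,\omega\in(0,1)$ and $r\ge1$. Under Assumption 1, for all sufficiently large $n$,

$$
\Lambda_r(n)=
\begin{cases}
\lceil 1+1/\rho\rceil, & \alpha_r\le0,\\[2pt]
r+\lceil \alpha_r(n-r)-r/\theta\rceil, & 0<\alpha_r\le1,\\[2pt]
\infty, & \alpha_r>1 .
\end{cases}
$$

In the first two cases, the greedy algorithm secures rank $r$ on every network within $\Lambda_r(n)$ steps.

The proof is in Appendix A. For $r=1$ we have $\alpha_1=\frac12(1+\frac1\omega-\frac1\theta)$, which gives the following picture.

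| Link weight | Links needed to lead, in the worst case |
|---|---|
| $\omega\ge\frac{\theta}{1-\theta}$ | $2$ |
| $\frac{\theta}{1+\theta}\le\omega<\frac{\theta}{1-\theta}$ | $\alpha_1n+O(1)$ |
| $\omega<\frac{\theta}{1+\theta}$ | no number suffices |

**Remark 1.** The jump at $\rho=1$ also occurs without directed edges or self-loops. Take an undirected star in which every agent weights her neighbors equally. For every $S$, the center has power at least $\theta(1-\theta)(1-\omega)(n-1)$, and each leaf has power at most $3$. Lemma 1 gives $p_0\le1+\rho\,p_{\rm center}+3\rho|S|$. So leading takes $\Omega(n)$ links when $\rho<1$.

**Remark 2.** Many links are needed only when power is concentrated. Let $\pi_1\ge\pi_2\ge\cdots$ be the values $p_i(\emptyset)$. By Lemma 1, the top $K$ agents form a leading set if $q(\pi_1+\dots+\pi_K)\ge\pi_1$. For example, if $\pi_j\ge\pi_1/j$ for all $j$, then $L_1\le\lceil e^{1/q}\rceil$ whenever $n\ge e^{1/q}$.

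The thresholds do not depend on homogeneity.

**Proposition 1.** Let $0<\theta_i\le\theta<1$ for all $i$, and compute $\rho$ and $\alpha_r$ from $\theta$. If $\alpha_r\le0$, then $L_r(W)\le\lceil1+1/\rho\rceil$. If $0<\alpha_r\le1$, then $L_r(W)\le\alpha_rn+r+1/\rho+3$.

The proof is in Appendix A. Homogeneous networks belong to this class, so Theorem 1 supplies lower bounds that match up to an additive constant.

### 3.3 Performance of the greedy algorithm

On a particular network, $L_r(W)$ may be much smaller than $\Lambda_r(n)$. The next theorem compares the greedy algorithm with the optimum for that network. Put

$$
c_*:=1+3\ln\tfrac32=2.2163\ldots
$$

**Theorem 2.** Let Assumption 1 hold, with any $\theta,\omega\in(0,1)$. If a set $O$ overtakes agent $i$, then $S_t$ overtakes $i$ for all $t\ge\min\{n,\lfloor c_*|O|\rfloor+8\}$. In particular, whenever $L_r(W)$ is finite, the greedy algorithm secures rank $r$ with at most $c_*L_r(W)+8$ links.

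The proof is in Appendix B. The set $O$ may be tailored to the rival $i$, while the same greedy sequence serves for all rivals and all ranks.

The constant is absolute because the two regimes complement each other. If $\rho\ge1$, two steps suffice. If $\rho<1$, no set catches a walk with probability more than $q<\frac12$. This limits how much the greedy links can duplicate the work of $O$.

**Remark 3.** The curvature of $f$ can be arbitrarily close to $1$ for fixed $\theta$ and $\omega$. Let many agents listen to the first agent of a directed path of length $d$. Linking to the other agents on the path reduces the gain of the last one by a factor of about $(1-\omega)^d$. So Theorem 2 does not follow from a curvature bound.

### 3.4 Computational complexity

**Theorem 3.** Fix rational $\theta,\omega\in(0,1)$, and consider rational matrices $W$ under Assumption 1.

1. If $\rho\ge1$, then $L_1(W)\in\{1,2\}$, and it can be computed in polynomial time.
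2. If $\rho<1$, there is $\eta=\eta(\theta,\omega)>0$ such that approximating $L_1(W)$ within any constant factor below $1+\eta$ is NP-hard.

The proof is in Appendix C.

## 4 Results for hub and relay graphs

### 4.1 Hub graph

The *hub graph* has $d$ hubs, each with a self-loop of weight $1$. Each of the other $n-d$ agents gives weight $1/d$ to every hub. These graphs give the lower bounds in Theorem 1.

**Lemma 3.** Let $S$ contain $j$ hubs and $\ell$ other agents. Put

$$
y=\ell(1-\theta)\omega,\qquad Z=1+\frac{(1-\theta)(n-d)-y}{d}.
$$

Then an unlinked hub has power $Z$, a linked hub has power $Z/(1+\rho)$, and $p_0=1+y+jqZ$.

**Proof.** Mass $y$ is caught outside the hubs. Mass $Z$ starts at or reaches each hub uncaught, and never leaves. At a linked hub, Lemma 1 splits it in the ratio $\rho:1$. $\square$

### 4.2 Relay graph

The *relay graph* contains a powerful hub and $K$ relays that listen to it. Linking to a relay helps the influencer twice, because all that she gains is taken from the hub. Two other kinds of agents offer slightly larger gains but harm the hub less, and the greedy algorithm prefers them. Appendix C gives the construction and proves the following.

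**Theorem 4.** Let $\theta=\frac12$ and $K\ge2$, and let $a$ be the largest integer with $\big(1-\frac1{3K-1}\big)^a\ge\frac23$. There are $\omega\in(0,1)$ and a network satisfying Assumption 1 such that $L_1\le K+1$, while no greedy run leads after $K+a$ steps.

Since $(K+a)/(K+1)\to c_*$ as $K\to\infty$, the factor in Theorem 2 cannot be reduced, whatever additive constant is allowed.

## 5 Numerical examples

**Example 1.** Take the hub graph with $n=100$, $d=1$ and $\theta=0.2$. The thresholds for $\omega$ are $1/6$ and $1/4$. Lemma 3 gives the following values when the hub is among the linked agents.

| $\omega$ | Links | $p_0$ | $p_{\rm hub}$ |
|---|---|---|---|
| 0.25 | 1 | 41.10 | 40.10 |
| 0.20 | 45 | 40.56 | 40.64 |
| 0.20 | 46 | 40.64 | 40.56 |
| 0.16 | 100 | 40.02 | 41.18 |

Lowering $\omega$ from $0.25$ to $0.20$ raises the cost of leading from one link to $46$, the value of the formula in Theorem 1. At $\omega=0.16$ she cannot lead at all.

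**Example 2.** For $K=100$ in Theorem 4, we have $a=121$. Thus $101$ links suffice, but the greedy algorithm is still behind after $221$.

## 6 Conclusion

With homogeneous stubbornness, the worst-case cost of leadership falls into three regimes, determined by $1/\omega-1/\theta$. In all of them, greedily maximizing one's own power reaches every attainable rank within the sharp factor $1+3\ln\frac32$, up to eight additional links. Two questions remain open. We do not know the best factor achievable in polynomial time when $\rho<1$. We also have no analogue of Theorem 2 for heterogeneous stubbornness.

## Appendix A. Proofs for Subsection 3.2

**Proof of Theorem 1.**

*Upper bounds.* Let $S=S_K$ with $1+1/\rho\le K\le n$, so that $Kq\ge1$. Suppose that $S$ fails to overtake a set $R$ of $r$ agents. By Lemma 2, $R\subseteq S$. Put

$$
P=\sum_{i\in R}p_i(S)\ge r\,p_0(S),\qquad y=(K-r)(1-\theta)\omega .
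$$

Every agent has power at least $\theta$. So Lemma 1 gives $p_0(S)\ge1+\rho P+y$, and therefore

$$
(1-r\rho)P\ge r(1+y). \tag{1}
$$

This is impossible if $\alpha_r\le0$, which proves the upper bound in the first case.

Now let $\alpha_r>0$ and $n>r$. By Lemma 1, $(1+\rho)P$ is the mass that is first caught in $R$ or stops in $R$ uncaught. This excludes the walks that start outside $R$ and either stop or are caught at their first visit. By strong connectivity, it also excludes a positive mass that starts in $R$ and stops outside $R$ uncaught. Hence

$$
(1+\rho)P<r+(1-\theta)(n-r)-y. \tag{2}
$$

Eliminating $P$ from (1) and (2) gives

$$
(r+1)y<(1-r\rho)(1-\theta)(n-r)-r(r+1)\rho .
$$

After division by $(r+1)(1-\theta)\omega$, this reads

$$
K-r<\alpha_r(n-r)-r/\theta. \tag{3}
$$

If $0<\alpha_r\le1$ and $n$ is large, the value $K=r+\lceil\alpha_r(n-r)-r/\theta\rceil$ lies in $[1+1/\rho,n]$ and violates (3). So $S_K$ secures rank $r$.

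*Lower bounds.* We exhibit hub graphs in which, for every set of size $K$, at least $r$ agents have strictly more power than agent $0$. Smaller sets then fail too. The strict inequalities survive replacing $W$ by the strongly connected matrix $(1-\varepsilon)W+\varepsilon\mathbf 1\mathbf 1^\top/n$ for small $\varepsilon>0$.

In the first case, take $K=\lceil1+1/\rho\rceil-1$ and $d=K+r$. Then $Kq<1$, and at least $r$ hubs are unlinked. By Lemma 3, their power $Z$ tends to infinity with $n$, while $p_0\le KqZ+O(1)$. So they are ahead for large $n$.

In the other two cases, take $d=r$. Let $K\le n$ be the largest integer satisfying (3). For large $n$, this is one less than the claimed value if $\alpha_r\le1$, and it is $n$ if $\alpha_r>1$. With $j$ hubs and $\ell=K-j$ other agents linked, every hub $i$ satisfies

$$
p_0-p_i\le1+y+jqZ-\frac{Z}{1+\rho}, \tag{4}
$$

with $y$ and $Z$ as in Lemma 3. For $j=r$, the algebra leading to (3) shows that the right-hand side is negative exactly when (3) holds. Passing to $j<r$ changes $y$ and $Z$ by $O(1)$, and removes a term at least $qZ$. Since $Z\ge(1-\theta)(1-\omega)(n-r)/r$, the right-hand side stays negative for large $n$. $\square$

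**Proof of Proposition 1.** Now a visit to $j$ ends the walk with probability $\theta_j$. The mass first caught at $j\in A$ is $\omega(1-\theta_j)p_j(A)/\theta_j\ge\rho\,p_j(A)$. As in Lemma 1, it follows that $f(A)\ge q\sum_{j\in A}p_j(\emptyset)$.

Let $T$ consist of the $\min\{n,\lceil1+1/\rho\rceil\}$ agents with largest $p_j(\emptyset)$. Then every $S\supseteq T$ overtakes all agents outside $T$. Suppose that $S\supseteq T$ fails to overtake a set $R\subseteq T$ of $r$ agents. Define $P$ as before, and put

$$
y=\omega\sum_{j\in S\setminus R}(1-\theta_j),\qquad z=\sum_{j\notin R}(1-\theta_j).
$$

The previous arguments give (1) and $(1+\rho)P\le r+z-y$. If $\alpha_r\le0$, (1) is impossible, so $S=T$ works.

If $0<\alpha_r\le1$, the two inequalities imply $y<\omega\alpha_rz$. Let $S$ be the union of $T$ and the $\min\{n,\lceil\alpha_rn\rceil+r\}$ least stubborn agents. Then $S\setminus R$ contains at least a fraction $\alpha_r$ of $\mathcal V\setminus R$, taken in order of increasing stubbornness. Hence $y\ge\omega\alpha_rz$, a contradiction. Finally, $|S|\le\alpha_rn+r+1/\rho+3$. $\square$

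## Appendix B. Proof of Theorem 2

The set $S_n=\mathcal V$ contains $O$, so it overtakes $i$. If $\rho\ge1$, then $S_2$ leads: Lemma 2 handles the unlinked agents, and $p_0\ge1+\rho p_j$ handles the linked ones.

Assume from now on that $\rho<1$. Suppose that $S:=S_t$, with $t\ge1$, does not overtake $i$. It suffices to prove that $t\le c_*|O|+7$. We will charge the greedy steps to the elements of $O$.

Define

$$
\phi(s)=\Big(1+\frac1s\Big)\ln(1+s),\qquad s>0 .
$$

Then $\phi(0^+)=1$ and $\phi'(s)=(s-\ln(1+s))/s^2\in(0,\frac12]$. Note that $c_*=1+\phi(\frac12)$.

**Step 1: what $O$ would still add.** For $A\subseteq\mathcal V$ and $o\in O\setminus A$, put

$$
a_o(A)=\rho\,p_o(A\cup O)/g_t .
$$

Consider a walk whose initial distribution is row $o$ of $W$. Let $u_o(A)$ be the probability that it is not caught by $A$. Let $v_o(A)$ be the probability that it is not caught by $A$ and stops at $i$. All three quantities are nonincreasing in $A$. Applying Lemma 1 to this walk gives

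$$
\frac1{1+\rho}\le u_o(A)\le1,\qquad v_o(A)\le u_o(A),\qquad u_o(A)\le1-\rho\,v_o(A)\ \text{ if } i\in A. \tag{5}
$$

Split each walk at its first marked visit in $A\cup O$. By Lemma 1 and the Markov property, $g_t\,a_o(A)u_o(A)$ is the mass that is not caught by $A$ and whose first marked visit in $O$ is at $o$. The part of this mass that stops at $i$ is $g_t\,a_o(A)v_o(A)$. Hence

$$
\frac{f(A\cup O)-f(A)}{g_t}=\sum_{o\in O\setminus A}a_o(A)u_o(A),\qquad
\frac{p_i(A)-p_i(A\cup O)}{g_t}=\sum_{o\in O\setminus A}a_o(A)v_o(A). \tag{6}
$$

Put $\gamma_k=g_k/g_t$, so that $\gamma_k\ge1$ for $k\le t$. The mass $g_t\,a_o(A)u_o(A)$ is part of the gain from adding $o$ to $A$. The greedy rule therefore gives

$$
a_o(S_{k-1})\,u_o(S_{k-1})\le\gamma_k\qquad(o\in O\setminus S_{k-1}). \tag{7}
$$

**Step 2: what the greedy links add to $O$.** Put

$$
b_k=\big[f(S_k\cup O)-f(S_{k-1}\cup O)\big]/g_t\ge0 .
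$$

By hypothesis, $p_0(S)\le p_i(S)$ and $p_0(O)>p_i(O)\ge p_i(S\cup O)$. Thus $f(S)-f(O)<p_i(S)-p_i(S\cup O)$. With (6), this yields

$$
\sum_{k=1}^tb_k\le\sum_{o\in O\setminus S}a_o(S)\big(u_o(S)+v_o(S)\big). \tag{8}
$$

Total power is conserved. So $g_tb_k$ is the sum of the nonnegative losses of all regular agents when $S_{k-1}\cup O$ is enlarged to $S_k\cup O$. Keeping only the losses of the agents in $O\setminus S_k$ gives

$$
b_k\ge\frac1\rho\sum_{o\in O\setminus S_k}\delta_{k,o},\qquad \delta_{k,o}:=a_o(S_{k-1})-a_o(S_k). \tag{9}
$$

Let $e_{k,o}$ be the decrease of $a_ou_o$ from $S_{k-1}$ to $S_k$. If the agent chosen in step $k$ is some $o\in O$, put $e_k=a_o(S_{k-1})u_o(S_{k-1})$. Otherwise put $e_k=0$. By (6),

$$
\gamma_k=b_k+e_k+\sum_{o\in O\setminus S_k}e_{k,o}.
$$

Divide by $\gamma_k$, write $b_k/\gamma_k=b_k-(1-1/\gamma_k)b_k$, and use (9). We obtain

$$
1\le b_k+\frac{e_k}{\gamma_k}+\sum_{o\in O\setminus S_k}\left[\frac{e_{k,o}+\delta_{k,o}/\rho}{\gamma_k}-\frac{\delta_{k,o}}{\rho}\right]. \tag{10}
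$$

**Step 3: the charge to one element of $O$.** Fix $0\le k_0<t$ and $o\in O\setminus S_{k_0}$. In the $(a,u)$-plane, join the points $(a_o(S_k),u_o(S_k))$, starting at $k=k_0$ and ending at the last $k\le t$ with $o\notin S_k$. Between consecutive points, first decrease $a$ and then decrease $u$. Call this curve $\Gamma_o$. Let $u^0$ be its initial height and $(a^e,u^e)$ its endpoint. Put $v=v_o(S)$ if $o\notin S$, and $v=0$ otherwise.

On the part of $\Gamma_o$ that belongs to step $k$, (7) gives $\gamma_k\ge\max\{1,au\}$. The integrals of $|da|$ and $u|da|+a|du|$ over that part are $\delta_{k,o}$ and $e_{k,o}$. Hence the bracketed terms of (10) that belong to $o$, for $k>k_0$, sum to at most

$$
I_o=\int_{\Gamma_o}\left(\frac{u+1/\rho}{\max\{1,au\}}-\frac1\rho\right)|da|+\frac{a}{\max\{1,au\}}\,|du| .
$$

If $o\in S$, the step that selects $o$ has $e_k/\gamma_k\le\min\{1,a^eu^e\}$. If $o\notin S$, then $a^eu^e\le\gamma_t=1$ by (7), and $o$ contributes $a^eu^e+a^ev$ to (8). Summing (10) over $k_0<k\le t$ therefore gives

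$$
t-k_0\le\sum_{o\in O\setminus S_{k_0}}C_o,\qquad C_o:=I_o+\min\{1,a^eu^e\}+a^ev. \tag{11}
$$

Let $(a^*,u^*)$ be the first point of $\Gamma_o$ with $au\le1$, or the endpoint if there is none. We bound $C_o$ in four parts.

- At any earlier point we have $au>1$, $u\ge u^*$ and $a\ge a^*\ge1/u^*$. So the $|da|$ terms before $(a^*,u^*)$ contribute at most
$$
\int_{1/u^*}^{\infty}\left(\frac{1+1/(\rho u^*)}{a}-\frac1\rho\right)_+da=\phi(\rho u^*)-1 .
$$
- The $|du|$ terms before $(a^*,u^*)$ have coefficient $1/u$. They contribute at most $(u^0-u^*)/u^*$.
- After $(a^*,u^*)$, the integrand is $|d(au)|$. This part and $\min\{1,a^eu^e\}$ together contribute at most $1$.
- If $v>0$, then $o\notin S$, so $a^e\le a^*\le1/u^*$. Thus $a^ev\le v/u^*$.

Adding these bounds gives

$$
C_o\le\phi(\rho u^*)+\frac{u^0-u^*+v}{u^*},\qquad \frac1{1+\rho}\le u^*\le1. \tag{12}
$$

**Step 4: conclusion.** For $\beta\ge1$, the function $u\mapsto\phi(\rho u)+\beta/u$ is decreasing on $(0,1]$, because $\phi'\le\frac12$. We use this fact in two cases.

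*Case $\rho\le1/7$.* Take $k_0=0$. Then $u^0=1$ and $v\le u^*$, so (12) gives

$$
C_o\le\phi(\rho u^*)+\frac1{u^*}\le\phi(q)+1+\rho\le2+\frac1{16}+\frac17<c_* .
$$

By (11), $t\le c_*|O|$.

*Case $1/7<\rho<1$.* We may assume $t\ge8$. Since $8q>1$, Lemma 2 forces $i\in S_7$. Take $k_0=7$. By (5), $v\le u^0\le1-\rho v$. Hence $v\le1/(1+\rho)$, and

$$
u^0+v\le1+(1-\rho)v\le\frac2{1+\rho}.
$$

Now (12) gives

$$
C_o\le\phi(\rho u^*)+\frac{2}{(1+\rho)u^*}-1\le\phi(q)+1\le c_* ,
$$

since $q<\frac12$. By (11), $t\le c_*|O|+7$.

For the statement on ranks, take $O$ of size $L_r(W)$ securing rank $r$, and apply the result to every agent that $O$ overtakes. $\square$

## Appendix C. Proofs of Theorems 3 and 4

Both constructions start from a *core*: a stochastic matrix on $N$ agents, together with an *inflow* $\lambda_j\ge0$ at each agent. Define $f^\lambda$ and $p_j^\lambda$ as in Subsection 3.1, with mass $\lambda_j$ starting at $j$.

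**Lemma 4.** Attach $\lfloor M\lambda_j/(1-\theta)\rfloor$ new agents to each core agent $j$, each giving all her weight to $j$. Let $n$ be the total number of agents, and replace the resulting matrix $W$ by $(1-\theta/n)W+\theta\mathbf 1\mathbf 1^\top/n^2$. This network is strongly connected. If $A$ is the part of $S$ in the core, then

$$
p_0(S)=Mf^\lambda(A)+O(N+|S|),\qquad p_j(S)=Mp_j^\lambda(A)+O(N+|S|)
$$

for every core agent $j$, with absolute implied constants. Every attached agent has power at most $2$.

**Proof.** A walk makes fewer than $1/\theta$ moves in expectation. So the replacement of $W$ affects total mass at most $1$. Without it, each unlinked attached agent sends mass $1-\theta$ to her core agent and receives none. Rounding, the walks that start in the core, and the walks that start at linked attached agents account for mass $O(N+|S|)$. $\square$

Both cores contain a hub $z$ with a self-loop of weight $1$ and inflow

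$$
\lambda_z=D\,\frac{1+\rho}{1-\rho},
$$

where $\rho<1$ and $D>0$. When $z$ is linked, this inflow contributes exactly $-D$ to the *margin* $f^\lambda-p_z^\lambda$.

**Proof of Theorem 3.** The empty set never leads, since the regular agents then have average power $1$. If $\rho\ge1$, the set $S_2$ leads, as shown in Appendix B. So it suffices to test the $n$ singletons.

Let $\rho<1$. We use the following result [13]. There is $\gamma\in(0,1)$ such that, given a cubic graph $H$ and an integer $K$, it is NP-hard to distinguish $\alpha(H)\ge K$ from $\alpha(H)\le(1-\gamma)K$. Here $\alpha(H)$ is the independence number. If $H$ has $m$ vertices, then $\alpha(H)\ge m/4$. So we may assume that $m/4\le K\le m$ and that $m$ is large.

The core consists of $z$ and the vertices of $H$. These vertices have inflow $1$ and weight matrix $I-\varepsilon L_H$, where $L_H$ is the Laplacian and $\varepsilon\le\frac13$.

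For a set $A$ of vertices, let $h$ be the vector of probabilities of being caught by $A$, and let $F(A)=\mathbf 1^\top h$. Let $Q$ be the diagonal matrix with entries $(1-\theta)(1-\omega)$ on $A$ and $1-\theta$ elsewhere. The first-step equation is $h=(1-\theta)\omega\mathbf 1_A+Q(I-\varepsilon L_H)h$, or equivalently

$$
h=q\mathbf 1_A-\varepsilon(I-Q)^{-1}QL_Hh .
$$

The entries of $(I-Q)^{-1}Q$ off $A$ exceed those on $A$ by $q/\theta$. Substituting the equation into itself once and summing gives

$$
\big|F(A)-q|A|-\kappa\varepsilon\,(3|A|-2e(A))\big|\le C\varepsilon^2m. \tag{13}
$$

Here $\kappa=q^2/\theta$, $e(A)$ is the number of edges inside $A$, and $C$ depends only on $\theta$ and $\omega$.

Fix a rational $\varepsilon\in(0,\frac13]$ with $16C\varepsilon\le\kappa\gamma$, and put

$$
\beta=q+3\kappa\varepsilon,\qquad \Delta=\kappa\varepsilon\gamma K,\qquad \eta=\frac{\kappa\varepsilon\gamma}{2\beta},\qquad D=\beta K-\tfrac34\Delta>0 .
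$$

We may take $\gamma$ rational. The error in (13) is at most $\Delta/4$.

If $\alpha(H)\ge K$, an independent set $A$ of size $K$ has $F(A)\ge\beta K-\Delta/4$. So $A+z$ has margin at least $\Delta/2$.

If $\alpha(H)\le(1-\gamma)K$, every $A$ with $K\le|A|\le(1+\eta)K$ has $e(A)\ge|A|-\alpha(H)\ge\gamma K$. Then

$$
F(A)\le\beta K+\Delta/2-2\Delta+\Delta/4 ,
$$

so $A+z$ has margin at most $-\Delta/2$. By monotonicity, the same bound holds for all core sets of size at most $(1+\eta)K$.

Apply Lemma 4 with $M=m$. The network has polynomial size. The errors are $O(m)$, while $M\Delta$ is of order $m^2$. In the first case, $A+z$ overtakes $z$. It also overtakes all other agents, since their powers are $O(m)$ and $p_0$ is of order $m^2$. So $L_1\le K+1$. In the second case, $L_1>(1+\eta)K$. $\square$

**Proof of Theorem 4.** With $\theta=\frac12$ we have $\rho=\omega<1$. Put $y_j=\big(1-\frac1{3K-1}\big)^j$. Besides the hub $z$, the core has three kinds of agents:

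- $K$ *relays*, each with inflow $y_a$ and weight $1$ on $z$;
- $a$ *feeders*, where feeder $j$ has inflow $\lambda_j=2K(y_{j-1}-y_j)$ and weight $1/K$ on each relay;
- $K-1$ *bystanders*, each with a self-loop of weight $1$ and inflow $y_a(1+1/K)/2$.

We keep $D$ fixed and let $\omega\uparrow1$. Then $\lambda_z\to\infty$, so the greedy algorithm selects $z$ first. Once $z$ is linked, the other gains do not depend on $\lambda_z$.

In the limit, a linked agent catches half of the arriving mass, and the other half stops there. An unlinked relay or feeder passes half of it on. Suppose that $z$ is linked and no relay is. A new link then has the following limiting effect, per unit of mass arriving at the agent.

| Agent | Gain in $f^\lambda$ | Gain in margin |
|---|---|---|
| relay | $1/2-1/4=1/4$ | $1/2$ |
| feeder | $1/2-1/8=3/8$ | $1/2$ |
| bystander | $1/2$ | $1/2$ |

If $j$ is the first unlinked feeder, each relay receives mass at most $y_{j-1}$. Since

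$$
\frac38\lambda_j=\frac{3K}{3K-1}\cdot\frac{y_{j-1}}4>\frac{y_{j-1}}4 ,
$$

feeder $j$ has a strictly larger gain than every relay. If all feeders are linked, each relay has gain $y_a/4$, and an unlinked bystander has the larger gain $y_a(1+1/K)/4$. Hence the first $K+a$ greedy steps select exactly the hub, the feeders and the bystanders.

The limiting margin of this set is $B-D$, where

$$
B=K(1-y_a)+\frac{(K^2-1)\,y_a}{4K}<K-\frac34Ky_a\le\frac K2 .
$$

On the other hand, if only the hub and the relays are linked, each relay receives mass $y_0=1$. The limiting margin is then $K/2-D$. This set is also ahead of every other core agent, because $f^\lambda\to\infty$ while their powers stay bounded.

Choose $D\in(B,K/2)$. All the finitely many comparisons above are strict, so they hold for some $\omega<1$. They also hold in the network of Lemma 4 for large $M$. There, linking to an attached agent gains only $O(K)$, so the greedy algorithm selects none of them in these steps. Thus $L_1\le K+1$, while $S_{K+a}$ does not overtake $z$. $\square$

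## References

[1] N. E. Friedkin and E. C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 15, 1990.

[2] P. Jia, A. MirTabatabaei, N. E. Friedkin and F. Bullo. Opinion dynamics and the evolution of social power in influence networks. *SIAM Review*, 57, 2015.

[3] L. Wang, Y. Xing, Y. Yi, M. Cao and K. H. Johansson. Adding links wisely: how an influencer seeks for leadership in opinion dynamics? arXiv:2506.12463, 2025.

[4] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[5] A. Gionis, E. Terzi and P. Tsaparas. Opinion maximization in social networks. *SIAM International Conference on Data Mining*, 2013.

[6] E. Bergamini, P. Crescenzi, G. D'Angelo, H. Meyerhenke, L. Severini and Y. Velaj. Improving the betweenness centrality of a node by adding links. *ACM Journal of Experimental Algorithmics*, 23, 2018.

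[7] T. Ikemoto and S. Tsugawa. Influence ranking improvement via link addition in social networks. arXiv:2609.36791, 2026.

[8] B. Wilder and Y. Vorobeychik. Controlling elections through social influence. *AAMAS*, 2018.

[9] M. Alutto, L. Zino, K. H. Johansson and A. Fontan. On leadership emergence in opinion dynamics on social networks. arXiv:2606.05825, 2026.

[10] J. D. Allagan, K. Pereyra and W. A. Massey. Discounted hitting domination on graphs with submodularity, complexity and exact algorithms. arXiv:2609.31535, 2026.

[11] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2, 1982.

[12] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 7, 1984.

[13] M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354, 2006.
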